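# The Price of an Unknown Radius in Wasserstein Distributionally Robust Regret-Optimal Control under Partial Observability

Claude

*Autonomous unpublished manuscript*

**Abstract—** Distributionally robust regret-optimal control with measurement feedback (DR-RO-MF) minimizes the worst expected regret over a Wasserstein-2 ball of known radius. Its benchmark is the $H_2$-optimal noncausal measurement-feedback controller. This paper determines, up to absolute constants, the worst-case price of not knowing the radius, for a finite horizon and a standard Gaussian nominal distribution. Given a guess $\hat r$, we construct a linear controller whose worst-case regret at every true radius $r$ is at most $14\max\{r/\hat r,\hat r/r\}$ times the optimum for $r$. Knowing the radius to within a factor $\Lambda$ therefore costs a factor $O(\sqrt\Lambda)$. With no guess, the factor is $O(1+\chi^{1/3})$, where $\chi$ compares the regret due to partial observation with the regret due to causality. Plants with two states, two inputs and one output show that these rates are optimal at every horizon $N\ge3$, even for nonlinear controllers with unlimited input–output data. In contrast, if the criterion is the cost itself, or the regret against the clairvoyant controller, one linear controller is within a factor $2$ of optimal at all radii.

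## I. Introduction

Regret-optimal (RO) control [1]–[3] judges a causal controller by its excess cost over a noncausal benchmark. With full information, the natural benchmark is the clairvoyant controller, which is best for every disturbance. With measurement feedback (MF), no noncausal linear controller dominates all others. The benchmark in [3] is the $H_2$-optimal one, and the regret against it is an indefinite quadratic form.

Distributionally robust (DR) control guards against a set of disturbance distributions, usually a Wasserstein ball. Al Taha, Yan and Bitar [4] combined it with regret, and Hajar, Kargin and Hassibi [5] solved the measurement-feedback problem by semidefinite programming (SDP). Later work treats the infinite horizon [6], output feedback against the clairvoyant benchmark [7], and benchmarks that know the distribution [8]. These designs take the radius as an input. Kurtz and van Parys [9] instead seek one decision that competes with the robust optimum at every size of the uncertainty set, and [10] obtains constant-factor guarantees of this kind in scheduling. We apply this viewpoint to the problem of [5].

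In [5], the radius moves the controller from LQG to RO-MF, and the experiments show each endpoint losing at the other end. Must the designer know where on this path to stand? For a standard Gaussian nominal distribution and a finite horizon, we prove the following.

- Misjudging the radius by a factor $\mu$ need cost only a factor $14\mu$ (Theorem IV.3). The dual formula of [5] directly gives only $\mu^2$ for the SDP design. Our controller requires no SDP.
- The linear rate is optimal in the worst case, and the cube-root rate without a guess is optimal too (Theorem V.1). In particular, no constant factor covers all radii and all plants. Measurements do not help, because the harmful distributions leave their law unchanged.
- The obstruction comes from the benchmark. For the criterion of [7], and for the plain cost, a factor $2$ covers all radii (Theorem IV.4).

Our main tool is the central, or maximum-entropy, matrix completion [11]. Kaftal, Larson and Weiss [12] proved that one triangular completion can be within $\sqrt2$ of optimal in both the operator and Frobenius norms; see [13], [14] for central solutions. We apply their bound with a suitably chosen weight. We also extend it from these two norms, which correspond to $r=\infty$ and $r=0$, to every radius in between.

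Section II recalls the model, and Section III formulates the problem. Section IV constructs the controllers, and Section V gives the matching lower bound.

## II. Preliminaries

### A. Notations

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The $j$-th coordinate vector is $e_j$. The space of causal (block lower triangular) matrices is $\mathcal K$, and $\Pi_t$ is the projection of a signal onto times $0,\dots,t$.

### B. A Linear Dynamical System

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0, \tag{1}$$
over times $0,\dots,N-1$, with stage weights $Q\succeq0$ and $R\succ0$. After stacking the signals and absorbing the weights into $x$ and $u$, we have
$$x=Fu+Gw,\qquad y=Ju+Lw+v,\qquad \mathcal J=\|x\|^2+\|u\|^2, \tag{2}$$
where $F,G,J,L$ are strictly causal and $\mathcal J$ is the cost.

### C. Controller Design

A *causal policy* $\pi$ sets $u_t$ to a measurable function of $y_0,\dots,y_t$ and a random seed independent of the disturbances. Equivalently, $u$ depends causally on $\eta=y-Ju=Lw+v$ and on the seed. The linear policies are $u=E\eta$ with $E\in\mathcal K$. They are implemented as $u=Ky$ with $K=(I+EJ)^{-1}E$.

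### D. Regret with Measurement Feedback

We use the coordinates of [3], [5]. Take lower triangular factors
$$T=I+F^\top F=T^{\top/2}T^{1/2},\quad U=I+LL^\top=U^{1/2}U^{\top/2},\quad V=I+L^\top L=V^{\top/2}V^{1/2},$$
and define
$$W=-T^{-\top/2}F^\top GL^\top U^{-\top/2},\qquad P=V^{-\top/2}G^\top FT^{-1/2}, \tag{3}$$
$$a=V^{-\top/2}(w-L^\top v),\qquad b=U^{-1/2}\eta,\qquad z=T^{1/2}u-Wb. \tag{4}$$
The map $(w,v)\mapsto(a,b)$ is orthogonal, and $w=V^{-1/2}a+L^\top U^{-\top/2}b$. A causal policy sees $b$ causally and never sees $a$. Completing the square gives
$$\mathcal J=\|z+P^\top a\|^2+\|(I+FF^\top)^{-1/2}Gw\|^2. \tag{5}$$
The benchmark of [5] is $u^\circ=T^{-1/2}Wb$, for which $z=0$. The regret is therefore
$$\mathrm{Reg}=\|z\|^2+2a^\top Pz. \tag{6}$$
Linear policies correspond to $z=Zb$ with $Z=T^{1/2}EU^{1/2}-W$, which ranges over $\mathcal Z=\mathcal K-W$. We assume $W\notin\mathcal K$, since otherwise the benchmark can be implemented.

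For $\gamma>0$, let $M_\gamma$ be lower triangular with
$$M_\gamma^\top M_\gamma=\gamma^{-1}I+\gamma^{-2}P^\top P, \tag{7}$$
and put
$$\phi(\gamma)=\min_{Z\in\mathcal Z}\|M_\gamma Z\|_F,\qquad \sigma(\gamma)=\min_{Z\in\mathcal Z}\|M_\gamma Z\|. \tag{8}$$
Since $M_\gamma\mathcal Z=\mathcal K-M_\gamma W$, the number $\phi(\gamma)$ is the Frobenius norm of the strictly anticausal part of $M_\gamma W$. Arveson's distance formula [15] gives $\sigma(\gamma)=\max_t\|\Pi_tM_\gamma W(I-\Pi_t)\|$. By (7), for $\psi\in\{\phi,\sigma\}$,
$$\gamma\psi(\gamma)^2\ \text{is nonincreasing},\qquad \gamma\psi(\gamma)\ \text{is nondecreasing}. \tag{9}$$
Hence both functions are continuous and decrease strictly from $\infty$ to $0$.

Let $\gamma_\infty$ solve $\sigma(\gamma)=1$. By a Schur complement, $\gamma_\infty$ is the optimal RO-MF value:
$$\gamma_\infty=\min_{Z\in\mathcal Z}\lambda_{\max}\begin{bmatrix}0&PZ\\Z^\top P^\top&Z^\top Z\end{bmatrix}\ \ge\ \min_{Z\in\mathcal Z}\max\{\|Z\|^2,\|PZ\|\}. \tag{10}$$

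## III. Distributionally Robust Regret with an Unknown Radius

Throughout, the nominal distribution of $(w,v)$, and hence of $(a,b)$, is $\mathbb P_0=\mathcal N(0,I)$. For $r>0$, let $\mathcal P_r$ be the Wasserstein-2 ball of radius $r$ around $\mathbb P_0$. Define
$$\mathcal R_r(\pi)=\sup_{\mathbb P\in\mathcal P_r}\mathbb E_{\mathbb P}[\mathrm{Reg}],\qquad \mathcal R_r^\star=\inf_\pi\mathcal R_r(\pi),\qquad \rho_r(\pi)=\frac{\mathcal R_r(\pi)}{\mathcal R_r^\star},$$
where the infimum is over all causal policies. We seek one policy for which $\rho_r$ is small over a range of radii.

The relevant parameter of the plant is
$$\chi=\|P\|^2/\gamma_\infty.$$
By (5), the numerator is the worst regret per unit energy of the benchmark against the clairvoyant controller, so it measures partial observation. The denominator measures causality.

**Lemma III.1.** *The following statements hold.*

1. *The linear policy $z=Zb$ satisfies*
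$$\mathcal R_r\le(\|Z\|_F+r\|Z\|)^2+2\sqrt2\,r\|PZ\|_F+r^2\|PZ\|. \tag{11}$$
2. *For a causal policy with finite nominal regret, $Z=\mathbb E_{\mathbb P_0}[zb^\top]$ belongs to $\mathcal Z$. Moreover, some Gaussian $\mathbb P\in\mathcal P_r$, under which $b$ has its nominal law, satisfies*
$$\mathbb E_{\mathbb P}[\mathrm{Reg}]\ge\|Z\|_F^2+2r\|PZ\|_F. \tag{12}$$

*Proof.* 1) Write $(a,b)=(a^0,b^0)+(\delta_a,\delta_b)$, where $(a^0,b^0)\sim\mathbb P_0$ and the $L^2$ norms $r_a,r_b$ of the perturbations satisfy $r_a^2+r_b^2\le r^2$. Minkowski's inequality bounds $\mathbb E\|Zb\|^2$ by the first term of (11). Since $a^0$ and $b^0$ are independent, Cauchy–Schwarz gives
$$2\,\mathbb E[a^\top PZb]\le2(r_a+r_b)\|PZ\|_F+2r_ar_b\|PZ\|,$$
which is at most the sum of the other two terms.

2) The signal $z+Wb$ is causal in $b$, whose blocks are independent and centered. Thus $Z+W\in\mathcal K$. Bessel's inequality gives $\mathbb E\|z\|^2\ge\|Z\|_F^2$. If $PZ=0$, take $\mathbb P=\mathbb P_0$. Otherwise set
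$$b=b^0,\qquad a=a^0+rPZb^0/\|PZ\|_F.$$
This law lies in $\mathcal P_r$. It leaves the law of $(b,z)$ unchanged and gives $\mathbb E[a^\top Pz]=r\|PZ\|_F$. ∎

**Remark 1:** Suppose the controller also receives any number of input–output records from independent earlier runs under the true distribution. These records have the same law under all the distributions used in part 2, so they can be absorbed into the seed. Hence (12) holds for such controllers too.

**Remark 2:** The dual formula of [5, Theorem IV.1] shows that, for a linear policy, $\mathcal R_r$ is nondecreasing and $\mathcal R_r/r^2$ is nonincreasing. The exact design for $\hat r$ is therefore within $\max\{r/\hat r,\hat r/r\}^2$ of the best linear design for $r$. We will remove the square, using a different controller.

## IV. Tractable Formulation

### A. Central Completions

A *staircase pattern* prescribes the first $k_j$ entries in column $j$ of a matrix with $d$ columns, where $k_1\le\dots\le k_d$. The other entries are free. Let $H_j$ keep the entries in rows $\le k_j$ and columns $\ge j$, all of which are prescribed, and be zero elsewhere. Define
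$$\sigma=\max_j\|H_j\|,\qquad \phi^2=\sum_j\|H_je_j\|^2,$$
$$f_\gamma(s)=\frac{s}{1-s/\gamma},\qquad D(\gamma)=\sum_je_j^\top f_\gamma(H_j^\top H_j)e_j\quad(\gamma>\sigma^2).$$

Part 1 of the next lemma is the bound of [12]–[14]. We prove it along with part 2, which is the extension needed for intermediate radii.

**Lemma IV.1.** *If $\sigma>0$, there is a completion $X$, called central, such that*

1. *$\|X\|^2<2\sigma^2$ and $\|X\|_F^2\le2\phi^2$;*
2. *$\operatorname{Tr}f_{2\gamma}(X^\top X)\le2D(\gamma)$ for every $\gamma>\sigma^2$.*

*Proof.* Set $\lambda=2\sigma^2$ and $c_j=(I-H_j^\top H_j/\lambda)^{-1}e_j$. This vector is supported on indices $\ge j$, and its $j$-th entry satisfies $c_{jj}\ge1$. Define $X$ by
$$Xc_j=H_jc_j,\qquad j=d,d-1,\dots,1.$$
In rows $\le k_j$, the equation holds automatically. In the other rows, it determines the free entries of column $j$ from the later columns.

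Let $\Xi=I-X^\top X/\lambda$ and $\Gamma=[c_1\ \cdots\ c_d]$. For $i\ge j$,
$$e_i^\top\Xi c_j=e_i^\top(I-H_j^\top H_j/\lambda)c_j=\delta_{ij}.$$
Thus $\Xi\Gamma$ is unit upper triangular. The matrix $\Gamma^\top\Xi\Gamma$ is then both upper triangular and symmetric, so it equals $\operatorname{diag}(c_{jj})$. Consequently,
$$\Xi\succ0,\qquad \det\Xi^{-1}=\prod_jc_{jj},\qquad \operatorname{Tr}\Xi^{-1}=\sum_j\frac{\|c_j\|^2}{c_{jj}}.$$
In particular, $\|X\|^2<\lambda$.

Let $\nu$ be the sum over $j$ of the spectral measures of $H_j^\top H_j$ at $e_j$. It is supported on $[0,\lambda/2]$, and
$$\int s\,d\nu=\phi^2,\qquad \int f_\gamma\,d\nu=D(\gamma),\qquad D(\lambda)=\lambda\sum_j(c_{jj}-1)\le2\phi^2.$$
Since $x/(1-x/2)\le-\log(1-x)$ on $[0,1)$,
$$\|X\|_F^2\le\operatorname{Tr}f_{2\lambda}(X^\top X)\le\lambda\sum_j\log c_{jj}\le D(\lambda)\le2\phi^2. \tag{13}$$
This proves part 1. Using $c_{jj}\ge1$, we also have
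$$\operatorname{Tr}f_\lambda(X^\top X)=\lambda\sum_j\frac{\|c_j\|^2-c_{jj}}{c_{jj}}\le\int\frac{s\,d\nu}{(1-s/\lambda)^2}\le2D(\lambda). \tag{14}$$
The functions $f_\gamma$ decrease with $\gamma$. For $\gamma\ge\lambda$, part 2 follows from (13) and $\phi^2\le D(\gamma)$. For $\sigma^2<\gamma\le\lambda$, it follows from (14), $2\gamma>\lambda$ and $D(\lambda)\le D(\gamma)$. ∎

### B. A Lower Bound on the Optimal Regret

Define
$$\gamma_r=\min\{\gamma>0:\ \sigma(\gamma)\le1,\ \phi(\gamma)\le r\}\ \ge\ \gamma_\infty. \tag{15}$$

**Lemma IV.2.** *Every causal policy satisfies $\mathcal R_r(\pi)\ge r^2\gamma_r$.*

*Proof.* We may assume that $\bar\gamma=\mathcal R_r(\pi)/r^2$ is finite. By (12), $\bar\gamma>0$ and $\|PZ\|_F\le r\bar\gamma/2$. Hence
$$\bar\gamma\|M_{\bar\gamma}Z\|_F^2=\|Z\|_F^2+\|PZ\|_F^2/\bar\gamma\le\|Z\|_F^2+2r\|PZ\|_F\le r^2\bar\gamma.$$
Thus $\phi(\bar\gamma)\le r$. It remains to show that $\bar\gamma\ge\gamma_\infty$.

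Write $\gamma=\gamma_\infty$ and $M=M_\gamma$. Since $\sigma(\gamma)=1$, there are a time $t$ and a unit vector $q$ with $\Pi_tq=0$ such that $h=-\Pi_tMWq$ has norm one. Put
$$z_*=M^{-1}h,\qquad \bar a=Pz_*/\gamma,\qquad \alpha=r/\sqrt{1+\|\bar a\|^2}.$$
Because $M$ is lower triangular, $\Pi_tz_*=-\Pi_tWq$.

Translate the nominal law of $(a,b)$ by $\pm\alpha(\bar a,q)$. Both translates lie in $\mathcal P_r$, and under both, $a$ is independent of $z$. Let $m_\pm$ be the corresponding means of $z$, and let $m=(m_+-m_-)/(2\alpha)$. By Jensen's inequality, the average of the two expected regrets is at least
$$\alpha^2(\|m\|^2+2\bar a^\top Pm).$$

The two laws of $b$ agree up to time $t$, so causality gives $\Pi_tm=-\Pi_tWq$. Hence $\delta=m-z_*$ satisfies $\Pi_t\delta=0$, and therefore $h^\top M\delta=0$. Expanding with (7),
$$\|m\|^2+2\bar a^\top Pm=\gamma\|h\|^2+\gamma\|\bar a\|^2+2\gamma h^\top M\delta+\|\delta\|^2\ge\gamma(1+\|\bar a\|^2).$$
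One of the two expected regrets is thus at least $\gamma_\infty r^2$. ∎

### C. Controllers for an Unknown Radius

The set $M_\gamma\mathcal Z$ consists of the completions of a staircase pattern with $\sigma=\sigma(\gamma)$ and $\phi=\phi(\gamma)$. Let $X_\gamma$ be its central completion, and let $K_\gamma$ be the linear controller with
$$Z=M_\gamma^{-1}X_\gamma,\qquad E=T^{-1/2}(Z+W)U^{-1/2}.$$
We can now state the main theorem.

**Theorem IV.3 (DR-RO-MF with an Unknown Radius).** *For every plant (1) with $W\notin\mathcal K$, every horizon, and $\mathbb P_0=\mathcal N(0,I)$, the following hold.*

1. *Given $\hat r>0$, the choice $\gamma=\gamma_{\hat r}$ satisfies*
$$\rho_r(K_\gamma)\le14\max\{r/\hat r,\hat r/r\}\qquad\text{for all }r>0.$$
*In particular, $\hat r=\sqrt\Lambda\,r_0$ gives $\rho_r\le14\sqrt\Lambda$ on $[r_0,\Lambda r_0]$.*
2. *The choice $\gamma=(1+\chi^{1/3})^2\gamma_\infty$ satisfies*
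$$\rho_r(K_\gamma)\le14(1+\chi^{1/3})\qquad\text{for all }r>0.$$

*Proof.* In both the operator and Frobenius norms, (7) gives $\|Z\|^2\le\gamma\|M_\gamma Z\|^2$ and $\|PZ\|\le\gamma\|M_\gamma Z\|$. Combining these with (11) and part 1 of Lemma IV.1,
$$\mathcal R_r(K_\gamma)\le2\gamma\big(\phi(\gamma)+r\sigma(\gamma)\big)^2+4r\gamma\phi(\gamma)+\sqrt2\,r^2\gamma\sigma(\gamma). \tag{16}$$

Suppose that some $\mu\ge1$ satisfies
$$\gamma_\infty\le\gamma\le\mu^2\gamma_r,\qquad \gamma\phi(\gamma)^2\le\mu r^2\gamma_r. \tag{17}$$
By (9), $\gamma\sigma(\gamma)^2\le\gamma_\infty\le\gamma_r$, and hence $\gamma\sigma(\gamma)\le\mu\gamma_r$. Also by (9),
$$\phi(\mu^2\gamma_r)\le\phi(\gamma_r)/\mu\le r/\mu, \tag{18}$$
so that $\gamma\phi(\gamma)\le\mu^2\gamma_r\phi(\mu^2\gamma_r)\le\mu r\gamma_r$. Substituting into (16) gives
$$\mathcal R_r(K_\gamma)\le\big[2(\sqrt\mu+1)^2+(4+\sqrt2)\mu\big]r^2\gamma_r\le14\mu\,r^2\gamma_r.$$
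By Lemma IV.2, it suffices to verify (17) in each case.

1) Take $\mu=\max\{r/\hat r,\hat r/r\}$ and $\gamma=\gamma_{\hat r}$. Then (18) gives $\phi(\mu^2\gamma_r)\le\hat r$, and $\sigma(\mu^2\gamma_r)\le1$. Thus $\gamma_\infty\le\gamma\le\mu^2\gamma_r$.

If $\gamma\ge\gamma_r$, the first property in (9) gives $\gamma\phi(\gamma)^2\le r^2\gamma_r$. If $\gamma<\gamma_r$, the second gives
$$\gamma\phi(\gamma)^2=\phi(\gamma)\cdot\gamma\phi(\gamma)\le\hat r\cdot r\gamma_r\le\mu r^2\gamma_r.$$

2) Take $\mu=1+\chi^{1/3}$ and $\gamma=\mu^2\gamma_\infty$. The first condition in (17) follows from $\gamma_\infty\le\gamma_r$. For the second, note that
$$\gamma M_\gamma^\top M_\gamma\preceq(1+\chi/\mu^2)I\preceq\mu I\preceq\mu\gamma_rM_{\gamma_r}^\top M_{\gamma_r}.$$
Hence $\gamma\phi(\gamma)^2\le\mu\gamma_r\phi(\gamma_r)^2\le\mu r^2\gamma_r$. ∎

**Remark 3:** Taking $\hat r=r$ in the proof shows that
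$$r^2\gamma_r\le\mathcal R_r^\star\le14r^2\gamma_r.$$
The number $\gamma_r$ is found by bisection in (15). Each step needs one Cholesky factorization and at most $N$ operator norms, and the controller then follows from linear solves.

### D. Cost and Clairvoyant Regret

The first term of (5) is the regret against the clairvoyant controller, which is the criterion of [7]. Like the cost, it is a squared norm. For these two criteria the price of an unknown radius is bounded by an absolute constant.

**Theorem IV.4.** *Under the assumptions of Theorem IV.3, let $\mathcal Q_r(\pi)$ be the supremum over $\mathcal P_r$ of either the expected cost or the expected clairvoyant regret. For each of these criteria, there is one linear controller $K$ such that*
$$\mathcal Q_r(K)\le2\inf_\pi\mathcal Q_r(\pi)\qquad\text{for all }r>0,$$
*where the infimum is over all causal policies.*

*Proof.* Let $\zeta=(b,a)$. By (5), the criterion is $\|\varepsilon\|^2$, where $\varepsilon=z+P^\top a$ for the clairvoyant regret. For the cost, place the uncontrolled vector $(I+FF^\top)^{-1/2}Gw$ above this one.

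Linear controllers give $\varepsilon=X\zeta$, where $X$ ranges over all completions of a staircase pattern. The columns of $a$ and the uncontrolled rows are fully prescribed. For a general causal policy, $\varepsilon_i$ is the prescribed linear part plus a function of the seed and of $\{\zeta_l:k_l<i\}$.

We first bound every policy from below. Let $\zeta^0\sim\mathbb P_0$. Choose vectors $\xi_j$ supported on indices $\ge j$, with $\sum_j\|\xi_j-e_j\|^2\le r^2$. Then the law of $\zeta=\sum_j\xi_j\zeta_j^0$ lies in $\mathcal P_r$.

For $i\le k_j$, the policy-dependent part of $\varepsilon_i$ depends only on the seed and $\zeta_1^0,\dots,\zeta_{j-1}^0$. If the criterion has finite expectation, it follows that $\mathbb E[\varepsilon_i\zeta_j^0]=(H_j\xi_j)_i$. Bessel's inequality gives
$$\mathbb E\|\varepsilon\|^2\ge\sum_j\|H_j\xi_j\|^2.$$

Now maximize over the $\xi_j$. The support restriction may be dropped, since the first $j-1$ columns of $H_j$ vanish. A quadratic program with one strictly feasible quadratic constraint has no duality gap [16, Appendix B]. Moreover,
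$$\max_\xi\{\|H\xi\|^2-\gamma\|\xi-\xi'\|^2\}=\xi'^\top f_\gamma(H^\top H)\xi'\qquad(\gamma>\|H\|^2). \tag{19}$$
Therefore
$$\mathcal Q_r(\pi)\ge\inf_{\gamma>\sigma^2}\{\gamma r^2+D(\gamma)\}.$$

Let $K$ correspond to the central completion $X$. For $\gamma>\sigma^2$, we have $2\gamma>\|X\|^2$. Apply (19) with $H=X$ and multiplier $2\gamma$ along an optimal coupling with $\mathbb P_0$. Part 2 of Lemma IV.1 then gives
$$\mathcal Q_r(K)\le2\gamma r^2+\operatorname{Tr}f_{2\gamma}(X^\top X)\le2\big(\gamma r^2+D(\gamma)\big).$$
Taking the infimum over $\gamma$ completes the proof. ∎

## V. A Worst-Case Example

### A. A Plant with a Slow and a Fast Actuator

Fix $\mu_0,\mu_1\ge16$, and put $g=\mu_0\mu_1$ and $\beta=\mu_0^{-1/2}$. Consider
$$A=\begin{bmatrix}0&g\\0&0\end{bmatrix},\quad B=\begin{bmatrix}\beta&0\\0&1/g\end{bmatrix},\quad C=\begin{bmatrix}0&1/g\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad R=I. \tag{20}$$

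The benchmark uses its preview to act mainly through the second input, which is strong but slow. A causal controller can reproduce the benchmark's penalized state through the first input, which is fast but weak. Doing so takes a large effort, but it makes $Pz=0$ and removes all exposure to the unobserved disturbance. The radius decides whether the effort is worthwhile.

### B. Performance of an Arbitrary Controller

**Theorem V.1.** *Let $N\ge3$, $r_1=\sqrt{N-2}$ and $r_0=r_1/(\mu_0\mu_1)$. The plant (20) has $\chi\le8\mu_0\mu_1^2$, and every causal policy satisfies*
$$\rho_{r_0}(\pi)\ge\mu_0/16\qquad\text{or}\qquad\rho_{r_1}(\pi)\ge\mu_1/16.$$
*This remains true for policies given input–output records as in Remark 1.*

*Proof.* Write $\ell=N-2$ and $u_t=(f_t,s_t)$. For $1\le t\le\ell$,
$$x^1_{t+1}=s_{t-1}+\beta f_t+gw^2_{t-1}+w^1_t,\qquad \eta_t=w^2_{t-1}/g+v_t,$$
where superscripts denote components. The remaining penalized state is $x_1^1=\beta f_0+w_0^1$.

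Let $\kappa=(1+g^{-2})^{-1/2}$, so that $b_t=\kappa\eta_t$ for $t\ge1$. Under $\mathbb P_0$ and given $\eta$, the variables $gw^2_{t-1}+w^1_t$ are independent. They have means $\kappa b_t$ and common variance $\bar g^2=g^2+1-\kappa^2$. Note that $g\le\bar g\le g/\kappa$.

The benchmark minimizes the nominal expected cost given $\eta$. Hence
$$s^\circ_{t-1}=-\tau b_t,\qquad f_t^\circ=-\beta\tau b_t,\qquad \tau=\frac{\kappa}{2+\beta^2}\ge0.48,$$
for $1\le t\le\ell$, and its other inputs vanish.

Let $\tilde u=u-u^\circ$, with components $\tilde f,\tilde s$. Put $\delta_0=\beta\tilde f_0$ and $\delta_t=\tilde s_{t-1}+\beta\tilde f_t$. We have $z=T^{1/2}\tilde u$, and $GV^{-1}G^\top$ is the nominal conditional covariance of $Gw$. Therefore
$$\|z\|^2=\|\tilde u\|^2+\sum_{t=0}^\ell\delta_t^2,\qquad \|Pz\|^2=\delta_0^2+\bar g^2\sum_{t=1}^\ell\delta_t^2. \tag{21}$$

*The optimum at $r_0$.* Take $u=0$. By (21), $Z$ and $PZ$ each have $\ell$ nonzero columns, which are orthogonal. Those of $Z$ have squared norm
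$$\kappa^2\frac{1+\beta^2}{2+\beta^2}\le0.516,$$
and those of $PZ$ have norm at most $0.516g$. Since $g\ge256$, (11) gives
$$\mathcal R_{r_0}^\star\le0.516\big[(1+1/g)^2+2\sqrt2+1/g\big]\ell<2\ell.$$

*The optimum at $r_1$.* Take $f_t=-\tau(\beta+1/\beta)b_t$ for $1\le t\le\ell$, with all other inputs zero. Then every $\delta_t$ vanishes, so $PZ=0$. The $\ell$ nonzero columns of $Z$ are orthogonal, with squared norm $\tau^2(1+\mu_0)\le\mu_0/4$. Thus (11) gives
$$\mathcal R_{r_1}^\star\le\mu_0\ell.$$

*An arbitrary policy.* We may assume its nominal regret is finite. Causality forces $\mathbb E_{\mathbb P_0}[\tilde s_{t-1}b_t]=\tau$. Define $\theta\in\mathbb R^\ell$ by $\mathbb E_{\mathbb P_0}[\tilde f_tb_t]=-\tau\theta_t/\beta$. By (21), the column $Z_t$ of $Z=\mathbb E_{\mathbb P_0}[zb^\top]$ that corresponds to $b_t$ satisfies
$$\|Z_t\|^2\ge\tau^2\mu_0\theta_t^2,\qquad \|PZ_t\|\ge g\tau|1-\theta_t|. \tag{22}$$

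If $\|\theta\|\ge\frac34\sqrt\ell$, then (12) gives
$$\mathcal R_{r_0}(\pi)\ge0.129\,\mu_0\ell,$$
and so $\rho_{r_0}(\pi)\ge\mu_0/16$. Otherwise $\|\mathbf 1-\theta\|\ge\frac14\sqrt\ell$, and (12) gives
$$\mathcal R_{r_1}(\pi)\ge0.24\,g\ell,$$
and so $\rho_{r_1}(\pi)\ge0.24\mu_1$. These lower bounds use only (12), so Remark 1 applies.

*The parameter $\chi$.* By (21), $\|P\|^2\le\bar g^2\le g^2+1$. Apply (10) and (22), according to whether $\theta_1\ge3/4$ or not. This gives
$$\gamma_\infty\ge\min\{0.129\mu_0,\ 0.12g\}=0.129\mu_0.$$
Hence $\chi\le8g^2/\mu_0=8\mu_0\mu_1^2$. ∎

For the guess $\hat r=\mu_0r_0=r_1/\mu_1$, Theorem IV.3 guarantees the ratios $14\mu_0$ at $r_0$ and $14\mu_1$ at $r_1$. No policy improves both guarantees by more than an absolute constant. Setting $\mu_0=\mu_1$ gives the two rates announced in the abstract.

**Corollary V.2.** *Fix $N\ge3$ and $\mathbb P_0=\mathcal N(0,I)$, and consider plants with $W\notin\mathcal K$. For $\Lambda\ge256$,*
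$$\frac{\sqrt\Lambda}{16}\le\sup_{\text{plants},\,r_0}\ \inf_\pi\ \sup_{r_0\le r\le\Lambda r_0}\rho_r(\pi)\le14\sqrt\Lambda.$$
*For $\bar\chi\ge32^3$,*
$$\frac{\bar\chi^{1/3}}{32}\le\sup_{\text{plants with }\chi\le\bar\chi}\ \inf_\pi\ \sup_{r>0}\rho_r(\pi)\le14(1+\bar\chi^{1/3}).$$

*Proof.* The upper bounds are Theorem IV.3. For the lower bounds, apply Theorem V.1 with $\mu_0=\mu_1=\sqrt\Lambda$ and with $\mu_0=\mu_1=\bar\chi^{1/3}/2$, respectively. ∎

### C. Limitations

The rates are worst-case over plants, and a particular plant may do much better. We do not claim that the constants $14$, $16$ and $2$ are best possible. The linear bound improves on the quadratic bound of Remark 2 only when the radius is misjudged by more than a factor $14$. We have not determined whether the exact SDP controller of [5] also obeys a linear bound. Finally, the proofs use a white Gaussian nominal distribution, and colored nominal distributions are not covered.

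## VI. Conclusion

For finite-horizon DR-RO-MF control around a standard Gaussian distribution, the worst-case price of knowing the radius only to within a factor $\Lambda$ is of order $\sqrt\Lambda$. With no information on the radius, it is of order $\chi^{1/3}$ for large $\chi$. A weighted central completion attains both rates, and neither nonlinear feedback nor input–output data improves them. The cause is the term of the regret that is linear in the unobserved disturbance. When the criterion is the cost or the clairvoyant regret, one linear controller serves every radius within a factor $2$.
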